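\documentclass[11pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}
\begin{center}
{\Large {\bf Sequential Detection of Transient Signals within a\\[3pt] Universal Factor of the Best Retrospective Procedure}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf ABSTRACT:} A transient signal is detected if an alarm is raised before it ends. We ask how large the power of detection (POD) can be at a given false alarm rate when the length, strength and direction of the signal are unknown, and which chart comes close to it. We introduce a chart that accumulates the likelihood ratios of signals that have already ended, and compare it with all procedures, including retrospective ones that see the whole data stream. For arbitrary distributions, every retrospective procedure is matched by a sequential one whose false alarm rate and miss probabilities are at most $e/(e-1)$ times as large, and this constant is sharp. For normal noise, the chart attains the average POD of the best retrospective procedure, up to a polynomially small error, at $e+o(1)$ times its false alarm rate. This holds uniformly in the dimension, the covariance and the prior distribution of length, strength, sparsity and shape. We also express the minimal false alarm rate, up to an absolute constant, through the levels of fixed-sample tests. It follows that the moving average and windowed GLRT charts are optimal up to a constant for windows of logarithmic size. The CUSUM and Shiryayev-Roberts charts are shown to lose an unbounded factor.\\

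\noindent{\bf Keywords:} Competitive analysis; Ehrhard's inequality; False detection probability; Power of detection; Transient signal.\\
\noindent{\bf Subject Classifications:} 62L10; 62L15; 62C20

\section{Introduction}

Let $X_t$ be independent $N$-dimensional observations that follow $N(0,\Sigma)$, except on an interval $[\nu+1,\nu+L]$ where the mean is $\mu$. An alarm is useful only if it falls in this interval. Usually $\nu$, $L$ and $\mu$ are all unknown, and $\mu$ may vanish in most channels.

Optimal procedures are known in special cases with a completely specified signal distribution. For $L=1$ the Shewhart chart is optimal (Pollak and Krieger (2013), Moustakides (2014)). Tartakovsky et al. (2021) obtained a modified CUSUM procedure for a geometrically distributed length. For a known $L$, Tajer and Heydari (2026) showed that the optimal rule compares a truncated Shiryayev-Roberts (S-R) statistic with a boundary that depends on the last $L-1$ likelihood ratios and is found by dynamic programming. They also proved that a constant boundary is first order optimal when $L$ is long relative to the logarithm of the average run length $ARL_0$. Gu\'epi\'e et al. (2012) and Sokolov et al. (2023) studied window-limited CUSUM and moving average (MA) rules. For many channels, Chan and Walther (2015) and Chan (2017) found retrospective and sequential detection boundaries. First order results of this kind determine only the leading term of the logarithm of the false alarm rate.

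Wu and Siegmund (2022) proposed to judge a chart like a hypothesis test, by its {\em power of detection} (POD) and {\em false detection probability} (FDP) in the stationary state. These are the probabilities of an alarm in $[1,L]$ with and without a signal there. They compared the EWMA, MA, CUSUM and generalized likelihood ratio test (GLRT) charts by approximation and simulation, and the best chart changed from one scenario to the next. Such a comparison leaves open how far any of these charts is from the best possible. What is missing is a counterpart of the Neyman-Pearson lemma for this criterion.

We give such a counterpart, up to a small universal factor in the false alarm rate. In Section 2 we define the {\em hindsight chart} and show that its operating characteristic bounds that of every procedure, sequential or not (Theorem 1). This yields the exact worst-case price of deciding in real time (Theorem 2). Section 3 treats normal noise. Our main result, Theorem 3, states that the hindsight chart is optimal within a factor $e+o(1)$ for every prior on the signal and in every dimension. Theorem 4 evaluates the optimum. Section 4 applies the results to the standard charts. Three technical proofs are given in the Appendix.

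The link that makes this possible is that, under the stationary criterion, detection becomes a deterministic online covering problem along each sample path. That problem generalizes the TCP acknowledgment problem of Dooly et al. (2001). The form of our alarm rule, the inequality in Lemma 1 and the exponential mixing of thresholds are adapted from the solution of that problem by Karlin et al. (2003); see also Buchbinder and Naor (2009). The results for normal noise need two further tools, Ehrhard's inequality and hypercontractivity.

\section{A Monitoring Chart for General Signals}

\subsection{Definitions}

In this section $X=(X_t)_{t\in\mathbb Z}$ is i.i.d. under $P_0$, with an arbitrary known distribution on $\mathbb R^N$. Intervals are finite sets of consecutive integers.

\noindent{\bf (1) Signals:} A signal $\theta$ consists of a length $L=L(\theta)$ and a joint distribution for $L$ consecutive observations that is absolutely continuous with respect to their null distribution. For an interval $I$ of length $L$, let $\Lambda_\theta(I)$ be the likelihood ratio evaluated at $(X_t)_{t\in I}$. Observations outside the signal interval are unaffected.

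\noindent{\bf (2) Procedures:} A procedure is a random set $A\subset\mathbb Z$ of alarm times, obtained from $X$ and possibly an independent randomization, such that $(X,A)$ is stationary under $P_0$. It is {\em sequential} if, for every $t$, the observations and alarms up to time $t$ are jointly independent of $(X_s)_{s>t}$. Otherwise it is {\em retrospective}. Its false alarm rate, FDP and POD are
\[
\rho(A)=P_0(0\in A),\qquad \alpha(A,L)=P_0(A\cap[1,L]\neq\emptyset),
\]
\[
\beta(A,\theta)=E_0\big[\Lambda_\theta([1,L]);\ A\cap[1,L]\neq\emptyset\big].
\]
For a prior distribution $\Pi$ on the signals, the average miss probability is
\[
m(A)=\int(1-\beta(A,\theta))\,\Pi(d\theta).
\]

If $A$ is the set of times at which a stationary statistic exceeds its limit, these are the FDP and POD of Wu and Siegmund (2022). A stopping time $\tau$ with finite mean, restarted after each alarm, also defines a sequential procedure, namely the stationary version of the resulting regenerative process. By the cycle formula,
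\begin{equation}\label{cycle}
\rho=\frac1{E_0\tau},\qquad
1-\beta(\theta)=\frac1{E_0\tau}\,E_0\sum_{I\subset[1,\tau-1],\,|I|=L}\Lambda_\theta(I).
\end{equation}
Equivalently, $\beta(\theta)$ is the average over $\nu$ of $P^\nu_\theta(\tau\le\nu+L\mid\tau>\nu)$ with weights $P_0(\tau>\nu)/E_0\tau$, where $P^\nu_\theta$ places the signal on $[\nu+1,\nu+L]$. Hence our upper bounds for POD also bound the worst case over $\nu$.

\noindent{\bf Remark.} We state most results for the rate $\rho$. Always $\alpha(A,L)\le L\rho(A)$. Conversely, suppose that all signals have length at least $w_0$. Cut $\mathbb Z$ into blocks of length $w_0$ with a uniform random phase, and keep only the first and last alarms of each block. An interval of length at least $w_0$ that contained an alarm still contains one, and the rate is now at most $2\alpha(A,w_0)/w_0$. Since our competitors may be retrospective, every comparison of rates below gives a comparison of FDPs with an extra factor 2.

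\noindent{\bf (3) Hindsight chart:} Given $\Pi$, attach to each interval the weight
\[
W(I)=\int_{\{\theta:\,L(\theta)=|I|\}}\Lambda_\theta(I)\,\Pi(d\theta).
\]
For a limit $z>0$, an alarm is made at
\begin{equation}\label{chart}
\tau_z=\inf\{t\ge1:\ V_t>z\},\qquad V_t=\max_{1\le s\le t}\ \sum_{I:\ s\in I\subset[1,t]}W(I),
\end{equation}
and the chart is then restarted. Thus $V_t$ is the largest weight of completed signals that a single alarm would have caught. We write $r(z)=1/E_0\tau_z$ and $m(z)$ for its rate and average miss probability. Using disjoint blocks of length $n$, we see that
\begin{equation}\label{lowrate}
r(z)\ge P_0(V_n>z)/n\qquad\mbox{for every } n .
\end{equation}
So either $E_0\tau_z<\infty$, or the chart never alarms, in which case $r(z)=0$ and $m(z)=1$.

For a single length $L$, the chart alarms when the sum of the last $L$ moving likelihood ratios $W([t-L+1,t])$ exceeds $z$. If all lengths are at most $w$, it suffices to store the inner sum in (\ref{chart}) for the last $w$ values of $s$, and to add $\sum_{l\le s}W([l,t])$ to it at time $t$. This takes $w$ likelihood ratios and $O(w)$ additions per step, as for a windowed GLRT chart.

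It may seem too late to look at signals that have ended. However, when a signal is present, the intervals that end shortly before it also have large weights, and they trigger the alarm in time. The CUSUM and S-R charts instead stop as soon as the evidence for a signal in progress is large. They spend false alarms on speed, which the POD does not reward.

\subsection{A bound for the POD of all procedures}

\begin{theorem}
For every prior $\Pi$, every procedure $A$, sequential or retrospective, and all $0<z\le c$,
\begin{equation}\label{main}
m(z)+\int_z^c r(v)\,dv\ \le\ m(A)+c\,\rho(A).
\end{equation}
\end{theorem}

When $L=1$, the chart is the Shewhart chart and the left side equals $E_0\min(W(\{1\}),c)$, so (\ref{main}) is the Neyman-Pearson lemma. In general the left side can be simulated, and it then bounds the average POD of all procedures with a given rate.

The proof rests on a deterministic inequality. When $W([l,t])$ depends only on $l$, it is essentially the inequality of Karlin et al. (2003). We give a short proof for arbitrary weights.

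\begin{lemma}
Let the intervals $I\subset[1,n]$ carry weights $W(I)\ge0$. For $B\subset[1,n]$, let $M(B)$ be the total weight of the intervals disjoint from $B$. Let $A_v$ be the set of alarms in $[1,n]$ of the restarted rule (\ref{chart}) with limit $v$. Then, for every $B$ and $0<z\le c$,
\[
M(A_z)+\int_z^c|A_v|\,dv\le M(B)+c|B| .
\]
\end{lemma}

\noindent{\bf Proof.} The {\em load} of a point in a family of intervals is the total weight of the members containing it. In the family of intervals disjoint from $A_z$, every point has load at most $z$. Indeed, the members containing a given point lie in a single gap between alarms, and the rule did not stop in that gap. Let $\mathcal D$ be the family of intervals that meet $A_z$ but not $B$, and let $D$ be its total weight. The intervals that meet $B$ but not $A_z$ weigh at most $z|B|$, so
\begin{equation}\label{l1}
M(A_z)\le M(B)+z|B|-D .
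\end{equation}

Choose a point $s_1$ with the largest load $d_1$ in $\mathcal D$, and delete the intervals containing it. Repeat with the remaining family until no weight is left. This gives points $s_1,s_2,\dots$ and loads $d_1\ge d_2\ge\cdots$ with $\sum_j d_j=D$. For $v>z$, let $j(v)$ be the number of $j$ with $d_j>v-z$. After $j(v)$ deletion steps all remaining loads are at most $v-z$.

Consider a completed cycle $C$ of the rule with limit $v$. For some $s$, the intervals $I$ with $s\in I\subset C$ weigh more than $v$. Suppose that $C$ contains no point of $B\cup\{s_1,\dots,s_{j(v)}\}$. Those of these intervals that miss $A_z$ weigh at most $z$. The others belong to $\mathcal D$ and survive the first $j(v)$ steps, so they weigh at most $v-z$. This is a contradiction. As the cycles are disjoint, $|A_v|\le|B|+j(v)$. Therefore
\[
\int_z^c|A_v|\,dv\le(c-z)|B|+\sum_jd_j=(c-z)|B|+D .
\]
Adding (\ref{l1}) completes the proof. \qed

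\medskip
\noindent{\bf Proof of Theorem 1.} Apply Lemma 1 with $B=A\cap[1,n]$, divide by $n$ and take expectations under $P_0$. By stationarity, $E_0|B|=n\rho(A)$ and
\[
E_0[W(I);\,I\cap A=\emptyset]=\int_{\{L(\theta)=|I|\}}(1-\beta(A,\theta))\,\Pi(d\theta).
\]
There are at most $n$ intervals of each length, so $E_0M(B)\le n\,m(A)$.

The cycles of the chart are i.i.d. By the strong law and (\ref{cycle}), $|A_v|/n\to r(v)$ and $\liminf M(A_z)/n\ge m(z)$ almost surely, provided the chart with limit $z$ alarms. If it never alarms, then $E_0M(A_z)/n\to1=m(z)$ directly. Fatou's lemma now gives (\ref{main}). \qed

\subsection{Comparison of sequential and retrospective procedures}

The following standard lemma, proved in the Appendix, passes from averages to individual signals.

\begin{lemma}
(i) Let $\mathcal C$ be a convex compact subset of a product $\mathbb R^{\mathcal J}$, and let $y\in\mathbb R^{\mathcal J}$. Suppose that for every finitely supported vector $a\ge0$, some $x\in\mathcal C$ satisfies $a\cdot x\le a\cdot y$. Then some $x\in\mathcal C$ satisfies $x\le y$ in every coordinate.

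(ii) For any class $\Theta$ of signals, the vectors $(\rho(A),(1-\beta(A,\theta))_{\theta\in\Theta})$ with $A$ sequential form a convex compact set.
\end{lemma}

\begin{theorem}
Let $K>0$.

(i) For every prior and every $c>0$, there is a limit $z\in(0,c)$ such that, for all procedures $A$,
\[
m(z)+\frac cK\,r(z)\le\frac{m(A)+c\rho(A)}{1-e^{-K}} .
\]

(ii) For every procedure $A$, there is a sequential procedure $A'$ such that
\[
\rho(A')\le\frac{K}{1-e^{-K}}\,\rho(A)\qquad\mbox{and}\qquad
1-\beta(A',\theta)\le\frac{1-\beta(A,\theta)}{1-e^{-K}}\quad\mbox{for all signals }\theta .
\]

(iii) If (ii) is to hold for all null distributions, neither of its two constants can be lowered while the other is kept.
\end{theorem}

For $K=1$ both constants are $e/(e-1)\approx1.58$. For $K=5$, about five times as many false alarms bring every miss probability within a factor $1.007$ of its retrospective value.

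\noindent{\bf Proof.} (i) Let $R=\inf_A\{m(A)+c\rho(A)\}$. Theorem 1 gives $m(z)+\int_z^cr\le R$, and hence $\int_0^cr\le R$. Let $Z$ have the distribution function
\[
F(z)=\frac{e^{Kz/c}-1}{e^K-1}=\frac cKF'(z)-\frac1{e^K-1},\qquad 0<z<c .
\]
Averaging over $Z$ gives $Em(Z)+\int_0^crF\le R$. Thus
\[
E\Big[m(Z)+\frac cKr(Z)\Big]\le R+\frac1{e^K-1}\int_0^cr\le\frac R{1-e^{-K}},
\]
and some value of $Z$ does at least as well as the average.

(ii) Apply Lemma 2, with $y$ the vector of the claimed bounds. A vector $a$ that charges both the rate and some signals is proportional to $(c/K,\Pi)$ for some $c>0$ and some prior $\Pi$, and is covered by (i). The remaining vectors $a$ are covered by the procedures that never alarm and always alarm.

(iii) Let $X_t$ be Bernoulli with mean $p$ under $P_0$. Let the signal of length $L$ be the fixed pattern $(1,0,\dots,0)$, with prior probability $p(1-p)^{L-1}$. Then $W(I)$ is the indicator that $I$ shows the pattern. If $s$ is the last time $t\le 0$ with $X_t=1$, stationarity gives $1-m(A)=P_0(A\cap[s,0]\neq\emptyset)$. For a sequential $A'$,
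\[
1-m(A')\le\sum_{j\ge0}P_0(-j\in A',\ X_{-j+1}=\cdots=X_0=0)=\rho(A')/p .
\]
The retrospective procedure $A=\{t:X_t=1,\ X_{t+1}=\cdots=X_{t+n}=0\}$ has
\[
\rho(A)=p(1-p)^n,\qquad 1-m(A)=\sum_{j\ge0}p(1-p)^{\max(j,n)}=(1+np)(1-p)^n .
\]
Suppose that (ii) holds with a factor $b_0$ for the rate and $b_1$ for the miss probabilities. Letting $p\to0$ and $np\to K$ in $m(A')+\rho(A')/p\ge1$, we obtain
\[
b_1\{1-(1+K)e^{-K}\}+b_0e^{-K}\ge1 .
\]
Both coefficients are positive, and the constants in (ii) give equality. \qed

\section{Multivariate Normal Data Streams}

When false alarms are rare, a fixed factor in the miss probability can be worth an unbounded factor in the false alarm rate. So Theorem 2 does not yet compare rates at equal POD. For normal noise we can make this comparison.

\subsection{Definitions}

From now on $X_t$ follows $N(0,\Sigma)$ under $P_0$, with $\Sigma$ known and nonsingular, and $\|\mu\|^2=\mu^T\Sigma^{-1}\mu$. An {\em additive signal} adds to the noise a fixed or random sequence $(\xi_1,\dots,\xi_L)$ that is independent of it. This includes mean changes of any shape and increases of variance. A {\em constant signal} $(L,\mu)$ has $\xi_1=\cdots=\xi_L=\mu$.

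For example, let $\Sigma=I_N$ and let the length be $L$ with probability $\pi_L$. Let each channel be affected independently with probability $p$, by a constant shift drawn from $N(0,\sigma_L^2)$. Then, for $|I|=L$,
\[
W(I)=\pi_L\prod_{j=1}^N\left[1-p+\frac p{\sqrt{1+L\sigma_L^2}}
\exp\left\{\frac{\sigma_L^2(\sum_{t\in I}X_{jt})^2}{2(1+L\sigma_L^2)}\right\}\right].
\]
The choice $p=1$ gives a direction invariant chart. A small $p$ gives a mixture of the kind used by Xie and Siegmund (2013) for sparse signals.

For any prior on additive signals, $W(I)$ is a mixture of exponentials of linear functions of the data. It is therefore log-convex, if we count the zero function as log-convex. Sums and maxima preserve this property, so $V_n$ is log-convex too. The next lemma says that the tail of such a statistic cannot fall much faster than $1/v$ until it is well below $1/v$. Its proof is in the Appendix.

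\begin{lemma}
For every $\eta\in(0,1)$ there are $\varepsilon\in(0,\eta)$ and $v_0>1$ with the following property. Let $U$ be a finite log-convex function of a standard normal vector of any dimension, with $EU\le1$, and put $q(v)=P(U>v)$. Then $q$ is continuous on $(1,\infty)$, and
\[
v^{1+\eta}\max\{q(v),v^{-1-\varepsilon}\}\quad\mbox{is nondecreasing for } v\ge v_0 .
\]
\end{lemma}

\subsection{Optimality within the factor $e$}

In the following, $w$ is an upper bound for the signal length and $\rho>0$ is an upper bound for the competitor's rate. Thus $\alpha=w\rho$ bounds its FDP over $w$ observations.

\begin{theorem}
For every $K>e$ there are $\kappa>0$ and $\alpha_0>0$, depending only on $K$, such that the following holds for all $N$, $\Sigma$, $w$ and $\rho$ with $\alpha=w\rho\le\alpha_0$.

(i) For every prior on additive signals of length at most $w$, there is a limit $z$ such that the hindsight chart satisfies
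\[
r(z)\le K\rho\qquad\mbox{and}\qquad m(z)\le m(A)+\alpha^\kappa
\]
for every procedure $A$, sequential or retrospective, with $\rho(A)\le\rho$.

(ii) For every procedure $A$ with $\rho(A)\le\rho$, there is a sequential procedure $A'$ with $\rho(A')\le K\rho$ and $\beta(A',\theta)\ge\beta(A,\theta)-\alpha^\kappa$ for all additive signals $\theta$ of length at most $w$.
\end{theorem}

\noindent{\bf Proof.} Choose $K'\in(e,K)$, and then $\eta\in(0,1)$ so small that
\begin{equation}\label{eta}
K'\int_1^et^{-1-\eta}\,dt\ge e .
\end{equation}
Take $\varepsilon$ and $v_0$ from Lemma 3. Put $\lambda=\ln(1/\alpha)$, $n=w\lceil\lambda\rceil$ and $q(v)=P_0(V_n>nv)$. We may assume $\lambda\ge4$. Since $E_0V_n\le\sum_{I\subset[1,n]}E_0W(I)\le n$, Lemma 3 applies to $U=V_n/n$.

First, we complement (\ref{lowrate}) by the upper bound
\begin{equation}\label{uprate}
r(nv)\le\frac{q(v)}{(n-2w)(1-2q(v))}\qquad\mbox{if } q(v)<1/2 .
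\end{equation}
Let $d=n-2w$. For $j\ge0$, let $E_j$ be the event that the statistic $V_n$ computed from the block $(jd,jd+n]$ exceeds $nv$, and let $J$ be the first $j$ for which $E_j$ occurs. The intervals that cause an alarm have a common point and length at most $w$, so they all lie in one block. Hence $\tau_{nv}\ge Jd$. If $q(v)=0$, the chart never alarms and (\ref{uprate}) holds. Otherwise $J<\infty$ almost surely. As $n\le2d$, the event $E_j$ is independent of $E_0,\dots,E_{j-2}$, so
\[
1=\sum_{j\ge0}P_0(J=j)\le q(v)\sum_{j\ge0}P_0(J\ge j-1)=q(v)(2+E_0J).
\]
This proves (\ref{uprate}).

Next, we choose the limit. The function $\tilde q(v)=\max\{q(v),v^{-1-\varepsilon}\}$ is continuous on $[v_0,\infty)$ and tends to 0. Also $n\rho=\alpha\lceil\lambda\rceil\to0$ as $\alpha\to0$, while $\tilde q(v_0)\ge v_0^{-1-\varepsilon}$. So for small $\alpha_0$ there is $v\ge v_0$ with $\tilde q(v)=K'n\rho$. Put $z=nv$. By (\ref{uprate}),
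\[
r(z)\le\frac{K'\rho}{(1-2/\lceil\lambda\rceil)(1-2K'n\rho)}\le K\rho
\]
for small $\alpha_0$.

Finally, (\ref{lowrate}) and Lemma 3 give, for $t\ge1$,
\[
r(tz)\ge\frac{\tilde q(tv)-v^{-1-\varepsilon}}n\ge K'\rho\,t^{-1-\eta}-\frac{v^{-1-\varepsilon}}n .
\]
We apply Theorem 1 with $c=ez$ and use (\ref{eta}):
\[
m(z)\le m(A)+ez\rho-z\int_1^er(tz)\,dt\le m(A)+(e-1)v^{-\varepsilon}.
\]
Since $v^{-1-\varepsilon}\le K'\alpha\lceil\lambda\rceil$ and $\varepsilon<1$, the last term is at most $\alpha^{\varepsilon/2}$ for small $\alpha_0$. This proves (i) with $\kappa=\varepsilon/2$. All conditions on $\alpha_0$ involved only $K$. Part (ii) follows from (i) and Lemma 2. \qed

\medskip
\noindent{\bf Remark.} Let $L$ be known. Let $\mu$ range over a sphere $\|\mu\|=\delta$ or, with $\Sigma=I_N$, over the vectors with exactly $s$ nonzero coordinates, each equal to $\pm\delta$. With the uniform prior, the chart has the same POD for all members of the class, by symmetry. Part (i) is then a maximin statement for an explicit chart, uniformly in $N$, $s$ and $\delta$.

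\noindent{\bf Remark.} Suppose that the noise is a causal stationary normal autoregression with known coefficients. An additive signal changes the residuals additively from time 1 on, and the POD of a sequential procedure involves only the residuals up to time $L$. So part (i) holds for the chart run on the residuals, against all sequential procedures.

\subsection{The minimal false alarm rate}

We now evaluate the optimum for constant signals. By a {\em test} $\varphi_L$ we mean a possibly randomized test based on the average of $L$ observations. Its level is $E_0\varphi_L$ and its power is $E_\mu\varphi_L$.

\begin{theorem}
There are absolute constants $C,\kappa,\alpha_0>0$ such that the following holds for all $N$ and $\Sigma$. Let $\alpha=w\rho\le\alpha_0$ and $k=\lceil w/\ln(1/\alpha)\rceil$. Let $\mathcal L\subset[1,w]$ be a set of lengths, any two of which differ by at least $k$.

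(i) For every procedure $A$ with $\rho(A)\le\rho$, there are tests $\varphi_L$, $L\in\mathcal L$, such that
\[
\sum_{L\in\mathcal L}E_0\varphi_L\le Ck\rho\qquad\mbox{and}\qquad
E_\mu\varphi_L\ge\beta(A,(L,\mu))-\alpha^\kappa\quad\mbox{for all } L\in\mathcal L,\ \mu\in\mathbb R^N .
\]

(ii) For any tests with $\sum_{L\in\mathcal L}E_0\varphi_L\le k\rho$, there is a sequential procedure $A$ with $\rho(A)\le\rho$ and $\beta(A,(L+k-1,\mu))\ge E_\mu\varphi_L$ for all $L\in\mathcal L$ and $\mu\in\mathbb R^N$.
\end{theorem}

Thus monitoring at rate $\rho$ is equivalent to fixed-sample testing with a total level of order $k\rho$, shared among the lengths. The equivalence holds up to $\alpha^\kappa$ in power and $k-1<w/\ln(1/\alpha)$ in signal length. No structure is assumed for the set of mean vectors, so every lower bound for testing a sparse or dense normal mean becomes a lower bound for monitoring.

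\noindent{\bf Proof.} For (ii), apply all the tests to the latest observations at every $k$th time point, with a uniform random phase, and alarm if one of them rejects. One testing time falls in $[L,L+k-1]$, and the window of $\varphi_L$ then lies inside the signal.

For (i), the families $(\varphi_L)$ form a convex weak$^*$ compact set on which levels and powers are continuous and affine. By Lemma 2(i), it suffices to fix a finitely supported prior and to find tests with total level at most $Ck\rho$ and average power at least $1-m(A)-\alpha^\kappa$.

Put $\lambda=\ln(1/\alpha)$, so that $|\mathcal L|\le\lambda+1$. All intervals below have lengths in $\mathcal L$. Define
\[
p_L(v)=P_0(W([1,L])>v),\qquad G(v)=\sum_Lp_L(v)\le1/v,
\]
\[
H(v)=\sum_LP_0(W([1,L])>v,\ A\cap[1,L]\ne\emptyset).
\]
Then
\begin{equation}\label{layer}
1-m(A)=\int_0^\infty H(v)\,dv,\qquad H(v)\le\min\{G(v),(\lambda+1)\alpha\}.
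\end{equation}

First, we show that
\begin{equation}\label{cs}
H(v)\le33\sqrt{k\rho\,G(v)}\qquad\mbox{for } v\ge\alpha^{-1/2}.
\end{equation}
Assign each interval that has weight above $v$ and meets $A$ to the first alarm it contains. Let $Y$ be the number of intervals assigned to time 0. By stationarity, $E_0Y=H(v)$. Intervals assigned to the same alarm overlap, so stationarity also gives
\[
E_0Y^2\le S:=\sum_L\ \sum_{J:\,J\cap[1,L]\neq\emptyset}P_0(W([1,L])>v,\ W(J)>v).
\]
Since $Y=0$ unless $0\in A$, the Cauchy-Schwarz inequality yields $H(v)\le\sqrt{\rho S}$.

The weight $W(I)$ is a function of $Z_I=|I|^{-1/2}\Sigma^{-1/2}\sum_{t\in I}X_t$. The standard normal vectors $Z_I$ and $Z_J$ have cross-covariance $\omega I_N$, where
\[
\omega=\left(1-\frac{|I\setminus J|}{|I|}\right)^{1/2}\left(1-\frac{|J\setminus I|}{|J|}\right)^{1/2}\le1-\frac{|I\triangle J|}{2w}.
\]
For such vectors, Nelson's (1973) hypercontractive inequality states that
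\[
P(Z_I\in B,\ Z_J\in B')\le\{P(Z_I\in B)P(Z_J\in B')\}^{1/(1+\omega)}
\]
for all Borel sets $B$ and $B'$. Write $p=p_{|I|}(v)$ and $p'=p_{|J|}(v)$. Then $\sqrt{pp'}\le1/v\le e^{-\lambda/2}$. Using $\lambda/w\ge1/k$, we get
\[
P_0(W(I)>v,\ W(J)>v)\le\sqrt{pp'}\,e^{-\lambda(1-\omega)/4}\le\frac{p+p'}2\,e^{-|I\triangle J|/(8k)} .
\]
If $I$ and $J$ overlap and have left ends $l,l'$ and lengths $L,L'$, then $|I\triangle J|\ge(|l-l'|+|L-L'|)/2$. The lengths are at least $k$ apart, so for each $I$,
\[
\sum_{J:\,J\cap I\ne\emptyset}e^{-|I\triangle J|/(8k)}\le\sum_{i\in\mathbb Z}e^{-|i|/(16k)}\sum_{j\in\mathbb Z}e^{-|j|/16}\le33^2k .
\]
The terms with $p$ and with $p'$ have equal totals, by symmetry. Hence $S\le33^2kG(v)$, and (\ref{cs}) follows.

Next, apply Lemma 3 with $\eta=1/2$ to each $W([1,L])$, and put
\[
\tilde G(v)=\sum_L\max\{p_L(v),v^{-1-\varepsilon}\}.
\]
Take $\alpha_0$ so small that $\alpha^{-1/2}\ge v_0$. Let $C=132^2$, and let $z$ be the smallest number in $[\alpha^{-1/2},\infty)$ with $\tilde G(z)\le Ck\rho$. If $z>\alpha^{-1/2}$, then $\tilde G(z)=Ck\rho$ by continuity, and $G(v)\le\tilde G(z)(z/v)^{3/2}$ for $\alpha^{-1/2}\le v\le z$. So (\ref{cs}) gives
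\[
\int_{\alpha^{-1/2}}^zH(v)\,dv\le132\,z\sqrt{k\rho\,\tilde G(z)}=z\tilde G(z)\le zG(z)+(\lambda+1)\alpha^{\varepsilon/2}.
\]
The resulting bound is trivial if $z=\alpha^{-1/2}$. Together with (\ref{layer}), it shows that
\[
1-m(A)\le zG(z)+\int_z^\infty G(v)\,dv+2(\lambda+1)\alpha^{\varepsilon/2}.
\]
The first two terms add up to $\sum_LE_0[W([1,L]);\,W([1,L])>z]$. This is the average power of the tests that reject when $W([1,L])>z$, and their total level is $G(z)\le Ck\rho$. The last term is at most $\alpha^{\varepsilon/3}$ for small $\alpha_0$. \qed

\section{Comparison with the Standard Charts}

\noindent{\bf (1) MA and windowed GLRT charts.} Let $\mathcal L\subset[1,w]$ be any set of lengths, with target strengths $\delta_L>0$. We require POD at least $\gamma\in(0,1)$ for all signals $(L,\mu)$ with $L\in\mathcal L$ and $\|\mu\|\ge\delta_L$. Define $b_L$, $p_L$ and $p$ by
\[
P(\chi^2_N(L\delta_L^2)>b_L^2)=\gamma,\qquad p_L=P(\chi_N^2>b_L^2),\qquad p=\sum_{L\in\mathcal L}p_L,
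\]
where $\chi^2_N(\cdot)$ is noncentral chi-square. Let $\bar X_{t;L}$ be the average of the last $L$ observations. The chart that alarms whenever $L\|\bar X_{t;L}\|^2>b_L^2$ for some $L\in\mathcal L$ meets the requirement, and its rate is at most $p$. For one length it is the multivariate MA chart. If $L\delta_L^2$ is constant, it is the windowed GLRT chart.

\begin{cor}
For every $B>0$ there is $c>0$, and for every $\gamma\in(0,1)$ there is then $p_0>0$, with the following property. If $p\le p_0$ and $w\le B\ln(1/p)$, then every procedure that meets the requirement has rate greater than $cp$. The constants do not depend on $N$.
\end{cor}

The condition on $w$ holds in the regime of Wu and Siegmund (2022), where $b^2/w$ has a positive limit and $N/b^2\to0$. So both charts are optimal there up to a constant. At a fixed value of $L\delta_L^2$, not knowing the length multiplies the minimal false alarm rate by a factor of order $|\mathcal L|$.

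\noindent{\bf Proof.} Let $c=1/\{5C(2B+1)^2\}$, with $C$ from Theorem 4. Suppose that a procedure meets the requirement with rate at most $\rho=cp$. For small $p_0$ we have $\alpha=w\rho\le\sqrt p$, and hence $k\le2B+1$. Apply Theorem 4(i) to each residue class of $\mathcal L$ modulo $k$. We obtain tests with total level at most $Ck^2\rho\le p/5$ and power at least $\gamma'=\gamma-\alpha^\kappa$ on the spheres $\|\mu\|=\delta_L$.

The chi-square test maximizes the average power over a sphere. Therefore $\sum_Lp_L'\le p/5$, where $b'_L$ and $p'_L$ are defined as above with $\gamma'$ in place of $\gamma$. Let $\Phi$ be the standard normal distribution function. By the Gaussian isoperimetric inequality (Borell (1975)), enlarging a set by a distance $\Delta$ increases $\Phi^{-1}$ of its probability by at least $\Delta$. Thus
\[
0\le b_L'-b_L\le\Phi^{-1}(\gamma)-\Phi^{-1}(\gamma')=O(p^{\kappa/2}).
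\]
The function $g(b)=\Phi^{-1}(P(\chi_N\le b))$ is concave by Ehrhard's inequality (\ref{ehr}). Its slope at the median of $\chi_N$ is bounded uniformly in $N$, because the densities of $\chi_N$ are. As $b_L$ exceeds the median, $g(b_L')-g(b_L)=O(p^{\kappa/2})$. If $p_L\ge p^2$, then also $0\le g(b_L)\le2\sqrt{\ln(1/p)}$, and so $p_L'\ge p_L/2$ for small $p_0$. It follows that $\sum_Lp_L'\ge(p-wp^2)/2\ge p/4$, a contradiction. \qed

\medskip
\noindent{\bf (2) CUSUM and S-R charts.} These charts fail to be optimal up to a constant even when everything is known. Let $N=1$, $\Sigma=1$ and $\mu>0$. Let $S_t$, $t\in\mathbb Z$, be the random walk with $S_0=0$ and increments $\mu X_t-\mu^2/2$. Consider a chart in the stationary state that alarms when $T_t>e^h$ for a constant $h$, where
\begin{equation}\label{between}
\max_{1\le j\le L}e^{S_t-S_{t-j}}\ \le\ T_t\ \le\ R_t:=\sum_{j\ge1}e^{S_t-S_{t-j}} .
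\end{equation}
This covers the CUSUM and S-R charts tuned to the true $\mu$, and their versions with a window of length $L$ or more.

\begin{theorem}
Fix $\mu>0$ and $\gamma\in(0,1)$. There is $c>0$ such that, for all large $L$, the following holds. If a chart of the form (\ref{between}) has POD at least $\gamma$ for the signal $(L,\mu)$, then its FDP over $L$ observations is at least $c\sqrt L$ times that of a one-sided MA chart with window $L$ and POD at least $\gamma$.
\end{theorem}

The proof is in the Appendix. The result agrees with Table 1 of Wu and Siegmund (2022). For $L=20$, $\mu=1$ and FDP near $0.01$, they report POD $0.9516$ for the matched MA chart and $0.9214$ for the matched CUSUM chart. It also shows that the first order optimality of the truncated S-R rule with a constant boundary does not extend to optimality within a constant at a fixed POD.

\section{Conclusion}

For any prior description of a transient signal in normal noise, one explicit chart with one constant limit is optimal within a factor $e+o(1)$ in false alarm rate, up to a polynomially small loss of POD. This remains true against procedures that see the future. For arbitrary distributions, Theorem 2 gives the exact worst-case price of deciding in real time.

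Several questions remain. We have not shown that $e$ is the best constant for normal noise, and we have not optimized $\kappa$, $\alpha_0$ or the constant $C$ of Theorem 4. The procedures in Theorems 2(ii) and 3(ii), which serve all signals at once, come from an existence argument. The null distribution is assumed known throughout. Finally, our results do not say that the hindsight chart beats a well tuned standard chart at a moderate FDP. That calls for a numerical study, in which (\ref{main}) can serve as the benchmark.

\section{Appendix}

\subsection{Proof of Lemma 2}

(i) For a finite $F\subset\mathcal J$, the sum of the projection of $\mathcal C$ on $\mathbb R^F$ and the nonnegative orthant is closed and convex. If it did not contain the projection of $y$, separation would give $a\ge0$ with $a\cdot x>a\cdot y$ for all $x\in\mathcal C$, contrary to the assumption. So the closed sets $\{x\in\mathcal C:x_j\le y_j\}$ have the finite intersection property, and compactness gives the result.

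(ii) Identify a procedure with the joint law under $P_0$ of $X$ and the indicator sequence of $A$. Any stationary joint law with the correct $X$-marginal defines a randomized procedure, through the conditional law of $A$ given $X$. Since this marginal is fixed and $\{0,1\}^{\mathbb Z}$ is compact, the laws form a tight family. Stationarity is preserved by mixtures and weak limits. So is the independence that defines a sequential procedure, because the law of $(X_s)_{s>t}$ is fixed. Hence the sequential procedures form a convex weakly compact set.

The maps $\rho$ and $\beta(\cdot,\theta)$ are affine, and $\rho$ is continuous. To see that $\beta(\cdot,\theta)$ is continuous, approximate $\Lambda_\theta$ in $L^1(P_0)$ by bounded continuous functions. The approximation error is uniform over all procedures. \qed

\subsection{Proof of Lemma 3}

Ehrhard's (1983) inequality states that, for a standard normal distribution $P$, nonempty closed convex sets $B,B'$ and $0<t<1$,
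\begin{equation}\label{ehr}
\Phi^{-1}\big(P(tB+(1-t)B')\big)\ge t\,\Phi^{-1}(P(B))+(1-t)\,\Phi^{-1}(P(B')).
\end{equation}

If $U$ is constant, then $q=0$ on $(1,\infty)$ and the lemma is trivial. Otherwise the convex function $\ln U$ is unbounded above. With Markov's inequality, this gives $0<q(e^x)\le e^{-x}$ for $x>0$. By (\ref{ehr}),
\[
g(x)=\Phi^{-1}(P(\ln U\le x))
\]
is finite, nondecreasing and concave on $(0,\infty)$. In particular, $g$ is locally Lipschitz and $q$ is continuous on $(1,\infty)$.

Let $\psi(u)=-\ln(1-\Phi(u))$ and let $y$ be its inverse. The function $\psi'$ is increasing, $\psi'(u)\sim u$ as $u\to\infty$, and $y(x)\sim\sqrt{2x}$ as $x\to\infty$. Put $f(x)=-\ln q(e^x)=\psi(g(x))$. Since $f(x)\ge x$, we have $g\ge y$ on $(0,\infty)$.

Let $0<\varepsilon<1$ and $a=\sqrt\varepsilon$. Suppose that $f(x)<(1+\varepsilon)x$ and that $g$ is differentiable at $x$. By concavity, $g'(x)$ is at most the slope of the chord over $[(1-a)x,x]$. Therefore
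\[
f'(x)\le\psi'\big(y((1+\varepsilon)x)\big)\,\frac{y((1+\varepsilon)x)-y((1-a)x)}{ax}.
\]
The right side does not depend on $U$. As $x\to\infty$, it tends to
\[
\frac{2\sqrt{1+a^2}\,\big(\sqrt{1+a^2}-\sqrt{1-a}\big)}a,
\]
and this limit tends to 1 as $a\to0$. So we can choose $\varepsilon<\eta$, and then $x_0>0$, such that the right side is at most $1+\eta$ for all $x\ge x_0$.

It follows that the locally Lipschitz function $\min\{f(x),(1+\varepsilon)x\}$ has derivative at most $1+\eta$ almost everywhere on $[x_0,\infty)$. Hence $(1+\eta)x-\min\{f(x),(1+\varepsilon)x\}$ is nondecreasing there. This is the assertion, with $v_0=e^{x_0}$. \qed

\subsection{Proof of Theorem 5}

The positive constants $c_i$ and $C_i$ depend only on $\mu$ and $\gamma$. Let $P_1$ be the measure with the signal on $[1,L]$, and put $\sigma=\mu\sqrt L$. Under $P_1$, $S_L$ follows $N(\sigma^2/2,\sigma^2)$. Let $h_0=\sigma^2/2-\sigma\Phi^{-1}(\gamma)$. The MA chart that alarms when $S_t-S_{t-L}>h_0$ has POD at least $\gamma$. Its FDP is at most
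\begin{equation}\label{ma}
L\{1-\Phi(\sigma-\Phi^{-1}(\gamma))\}\le C_1\sqrt L\,e^{-h_0}.
\end{equation}

First, we show that a chart (\ref{between}) with POD at least $\gamma$ has $h\le h_0+C_2$. For $1\le t\le L$,
\[
R_t=e^{S_t}\Big(R_0+\sum_{j=0}^{t-1}e^{-S_j}\Big).
\]
The bridge $B_j=S_j-jS_L/L$ is centered normal, has variance at most $\mu^2\min(j,L-j)$, and is independent of $S_L$. On the event $S_L\ge\sigma^2/4$, we have $\max_{1\le t\le L}\ln R_t\le S_L+D$, where
\[
D=\ln\Big(R_0+\sum_{j=0}^{L-1}e^{-B_j-j\mu^2/4}\Big)+\ln\sum_{t=1}^Le^{B_t-(L-t)\mu^2/4}.
\]
The variable $D$ is nonnegative and independent of $S_L$. For positive variables $a_i$, Jensen's inequality gives $E\ln\sum a_i\le4\ln\sum Ea_i^{1/4}$. The moments of order $1/4$ of the terms in $R_0$ and in the two sums are at most $e^{-3j\mu^2/32}$, $e^{-j\mu^2/32}$ and $e^{-(L-t)\mu^2/32}$, respectively. So $E_1D$ is bounded in $L$. As the density of $S_L$ is at most $1/\sigma$,
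\[
\gamma\le P_1(S_L>h)+\frac{E_1D}\sigma+e^{-\sigma^2/32}
=\Phi\Big(\Phi^{-1}(\gamma)-\frac{h-h_0}\sigma\Big)+O(1/\sigma).
\]
This gives $h\le h_1:=h_0+C_2$.

Next, we bound the FDP from below. Let $F_\nu$ be the event that $S_{\nu+j}-S_\nu$ exceeds $h_1$ for some $1\le j\le L$ and is positive at all earlier $j\ge1$. Let $E_\nu$ be the event that $F_\nu$ occurs and $S_i>S_\nu$ for all $i<\nu$. Under $P_0$, this last condition is independent of $F_\nu$ and has a fixed positive probability.

Under $P_1$, the events $\{S_j>0\mbox{ for }1\le j\le L\}$ and $\{S_L>h_1\}$ have probabilities bounded away from zero. They are increasing in the independent increments, and hence positively correlated (Esary et al. (1967)). So $P_1(F_0)\ge c_1$. The mean overshoot of a normal random walk with positive drift is bounded uniformly in the boundary (Lorden (1970)). Thus, with $P_1$-probability at least $c_1/2$, the event $F_0$ occurs with overshoot at most $C_3$. Wald's likelihood ratio identity now gives
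\[
P_0(E_\nu)\ge c_2e^{-h_1},\qquad P_0(F_\nu)\le e^{-h_1}.
\]

If $\nu<\nu'$ and both $E_\nu$ and $E_{\nu'}$ occur, then $S_{\nu'}<S_\nu$. The crossing in $F_\nu$ has therefore been completed before time $\nu'$, and $P_0(E_\nu\cap E_{\nu'})\le P_0(E_\nu)e^{-h_1}$. Since $Le^{-h_1}\to0$, Bonferroni's inequality gives, for large $L$,
\[
P_0\Big(\bigcup_{\nu=0}^{L-1}E_\nu\Big)\ge Lc_2e^{-h_1}(1-Le^{-h_1})\ge c_3Le^{-h_0}.
\]
By (\ref{between}), this union implies an alarm in $[1,2L]$. By stationarity, the FDP over $L$ observations is at least $c_3Le^{-h_0}/2$. Comparison with (\ref{ma}) completes the proof. \qed

\section*{References}
\begin{description}
\item[{\rm Borell, C. (1975)}] The Brunn-Minkowski inequality in Gauss space. {\em Inventiones Mathematicae} {\bf 30}: 207-216.
\item[{\rm Buchbinder, N. and Naor, J. (2009)}] The design of competitive online algorithms via a primal-dual approach. {\em Foundations and Trends in Theoretical Computer Science} {\bf 3(2-3)}: 93-263.
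\item[{\rm Chan, H. P. (2017)}] Optimal sequential detection in multi-stream data. {\em Annals of Statistics} {\bf 45(6)}: 2736-2763.
\item[{\rm Chan, H. P. and Walther, G. (2015)}] Optimal detection of multi-sample aligned sparse signals. {\em Annals of Statistics} {\bf 43(5)}: 1865-1895.
\item[{\rm Dooly, D. R., Goldman, S. A., and Scott, S. D. (2001)}] On-line analysis of the TCP acknowledgment delay problem. {\em Journal of the ACM} {\bf 48(2)}: 243-273.
\item[{\rm Ehrhard, A. (1983)}] Sym\'etrisation dans l'espace de Gauss. {\em Mathematica Scandinavica} {\bf 53}: 281-301.
\item[{\rm Esary, J. D., Proschan, F., and Walkup, D. W. (1967)}] Association of random variables, with applications. {\em Annals of Mathematical Statistics} {\bf 38}: 1466-1474.
\item[{\rm Gu\'epi\'e, B. K., Fillatre, L., and Nikiforov, I. V. (2012)}] Sequential detection of transient changes. {\em Sequential Analysis} {\bf 31(4)}: 528-547.
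\item[{\rm Karlin, A. R., Kenyon, C., and Randall, D. (2003)}] Dynamic TCP acknowledgment and other stories about $e/(e-1)$. {\em Algorithmica} {\bf 36(3)}: 209-224.
\item[{\rm Lorden, G. (1970)}] On excess over the boundary. {\em Annals of Mathematical Statistics} {\bf 41}: 520-527.
\item[{\rm Moustakides, G. V. (2014)}] Multiple optimality properties of the Shewhart test. {\em Sequential Analysis} {\bf 33(3)}: 318-344.
\item[{\rm Nelson, E. (1973)}] The free Markoff field. {\em Journal of Functional Analysis} {\bf 12}: 211-227.
\item[{\rm Pollak, M. and Krieger, A. M. (2013)}] Shewhart revisited. {\em Sequential Analysis} {\bf 32}: 230-242.
\item[{\rm Sokolov, G., Spivak, V. S., and Tartakovsky, A. G. (2023)}] Detecting an intermittent change of unknown duration. {\em Sequential Analysis} {\bf 42}; arXiv:2210.17342.
\item[{\rm Tajer, A. and Heydari, J. (2026)}] Probability-maximizing change detection: finite-window optimality. arXiv:2609.02570.
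\item[{\rm Tartakovsky, A. G., Berenkov, N. R., Kolessa, A. E., and Nikiforov, I. V. (2021)}] Optimal sequential detection of signals with unknown appearance and disappearance points in time. {\em IEEE Transactions on Signal Processing} {\bf 69}: 2653-2662.
\item[{\rm Wu, Y. and Siegmund, D. (2022)}] Sequential detection of transient signals in high dimensional data stream. arXiv:2206.11731.
\item[{\rm Xie, Y. and Siegmund, D. (2013)}] Sequential multi-sensor change-point detection. {\em Annals of Statistics} {\bf 41}: 670-692.
\end{description}

\end{document}
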